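\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\mex{\hfill$\triangle$}
\newtheorem{exa}{Example}
\newtheorem{as}{Assumption}

\begin{document}
\begin{frontmatter}

\title{Sampled prescribed-time control of a heated rod: the critical rate and the price of robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A prescribed-time controller that acts through a zero-order hold may have to be updated ever more often as the deadline approaches. This paper determines how often for the heat equation on the unit interval, controlled by the flux at one end. Let $\Delta$ denote the sampling period and $\tau$ the remaining time. With an exact model, the critical rate is $\Delta=2\pi\tau^2$. If $\limsup\Delta/\tau^2<2\pi$, every initial state can be driven to zero at the deadline. If $\liminf\Delta/\tau^2>2\pi$, no nonzero state can. Uncertainty changes the exponent from two to three. Under arbitrarily small input perturbations, convergence with bounded control requires $\Delta=O(\tau^3)$, whatever the control law. Conversely, if $\Delta=o(\tau^3)$ and the whole state is sampled without noise, one linear controller achieves it for all input perturbations of at most linear growth and all time-varying control gains between two positive constants, without knowing any of the bounds. For gains in a known interval $[\underline b,\bar b]$ with $\bar b\ge2\underline b$, the critical value of $\lim\Delta/\tau^3$ is $\underline b/\bar b$ up to absolute constant factors.
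\end{abstract}

\end{frontmatter}

\section{Introduction}

Prescribed-time controllers bring the state to zero at a deadline chosen by the designer, typically through gains that grow without bound. In the design of \citet{song}, this happens with a bounded input, despite a perturbation and a control gain whose upper bounds are unknown. Convergence at a deadline has also been obtained for boundary-controlled diffusion equations \citep{coron,espitia}. These designs update the input continuously. Their fundamental limitations have been studied mainly in finite dimension, with regard to measurement noise \citep{aldana} and gain growth \citep{abdel}; see also the review by \citet{bingol}.

\citet{haim} asked what survives when the input is held between sampling instants that may accumulate at the deadline. For the scalar system $\dot x=f+bu$, they showed that $b$ must be bounded and that the sampling periods must be matched to the growth of the feedback gain. They proposed systems of higher order as the next step. Their scalar equation also governs the mean temperature of a rod heated through one end, and their question is taken up here for the entire temperature profile. Each sample now contributes one input value, whereas infinitely many modes must vanish. As a result, the plant imposes a sampling rate that no control law can avoid.

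The closest results for the heat equation are of three kinds. Sampled boundary feedback achieves exponential stability \citep{karaf}. Periodically sampled interior control achieves approximate null controllability \citep{wang}. Exact null controllability holds with interior impulses at instants that accumulate at the deadline \citep{phung,burq}. There, each impulse is a function of the space variable and geometric accumulation suffices. None of these works identifies the schedules on which a held scalar input achieves exact convergence, with or without uncertainty.

This paper makes three contributions, in which $\Delta_k$ is the $k$th sampling period and $\tau_k$ is the time remaining at its start. First, for an exact model, the critical density of the numbers $1/\tau_k$ is shown to be $1/(2\pi)$, which corresponds to $\Delta_k\sim2\pi\tau_k^2$ (Theorems~\ref{thm:sub} and~\ref{thm:super}). Second, convergence with bounded input is shown to require that $\Delta_k/\tau_k^3$ be bounded under an additive perturbation, and that its lower limit be at most a constant times $\underline b\bar b/(\bar b-\underline b)^2$ under a gain uncertain in $[\underline b,\bar b]$ (Theorems~\ref{thm:f} and~\ref{thm:b}). Third, a linear controller based on exact samples of the state is shown to attain this cubic rate for perturbations of at most linear growth. If $\Delta_k/\tau_k^3\to0$, it needs no knowledge of the uncertainty bounds (Theorem~\ref{thm:robust}).

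\textbf{Notation:} A schedule is a sequence $0=t_0<t_1<\cdots$ with limit $T<\infty$. Associated with it are $I_k=[t_k,t_{k+1})$ and
\begin{align*}
\Delta_k&=t_{k+1}-t_k, & \tau_k&=T-t_k,\\
s_k&=1/\tau_k, & \rho_k&=\Delta_k/\tau_k^3 .
\end{align*}
A signal is \emph{held} if it is constant on every $I_k$. The $L^2$ norm is $\|\cdot\|$, the Laplace transform is $\hat\phi(\zeta)=\int_0^\infty\phi(s)e^{-\zeta s}ds$, and suprema of signals are essential suprema. The letters $c,C$ denote positive constants that may change from line to line.

\section{Limitations under Sampling}

Consider, for $z\in(0,1)$ and $x(\cdot,0)=x_0\in L^2(0,1)$, the system
\begin{equation}\label{eq:sys}
\begin{gathered}
x_t=x_{zz},\qquad x_z(1,t)=0,\\
-x_z(0,t)=w(t):=f(t)+b(t)u(t),
\end{gathered}
\end{equation}
with $u=\bar u_k$ on $I_k$. The signal $w$ is called the flux. The \emph{exact model} is the case $f\equiv0$, $b\equiv1$. In general, the following is assumed.

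\begin{as}\label{as:unc}
The signals $f,b$ are measurable and, for some constants $d\ge0$ and $0<\underline b\le\bar b$,
\[
|f(t)|\le d(1+\|x(t)\|),\qquad \underline b\le b(t)\le\bar b .
\]
\end{as}
This covers state-dependent terms $f(x,t)$ and $b(x,t)$, evaluated along any solution. A \emph{controller} is any rule that selects $\bar u_k$ from $x(t_0),\dots,x(t_k)$ and the whole schedule.

\begin{prob}\label{prob:pt}
Given a schedule, an initial state and a class of pairs $(f,b)$, find a controller such that, on every resulting trajectory, $\|x(t)\|\to0$ as $t\to T$ and $u$ is bounded. The bound may depend on the trajectory.
\end{prob}

Solutions are defined through the modes $\xi_j(t)=\int_0^1x(z,t)\cos(\pi jz)\,dz$, which satisfy
\begin{equation}\label{eq:modes}
\dot\xi_j=-\lambda_j\xi_j+w,\qquad \lambda_j=\pi^2j^2,\quad j\ge0 .
\end{equation}
The equation for $\xi_0$ is the scalar system of \citet{haim}. Since $\sum_{j\ge1}1/\lambda_j<\infty$, the state is continuous in $L^2(0,1)$ on every closed interval on which $w$ is square integrable, and
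\begin{equation}\label{eq:energy}
\|x(t)\|\le\|x(t')\|+C\|w\|_{L^2(t',t)},\quad 0\le t-t'\le1 .
\end{equation}
By Gronwall's inequality, no trajectory escapes before $T$. If $y$ is the solution with $w\equiv0$, then
\begin{align}
x(z,t)&=y(z,t)+\int_0^t\theta(z,t-r)w(r)\,dr,\label{eq:duhamel}\\
\theta(z,\sigma)&=\frac1{\sqrt{\pi\sigma}}\sum_{m\in\Z}e^{-(z+2m)^2/(4\sigma)} .\label{eq:theta}
\end{align}
A held flux can be written as $w=\sum_{k\ge0}J_k\mathbf 1_{[t_k,T)}$. If the jumps $J_k$ are absolutely summable, \eqref{eq:modes} gives
\begin{equation}\label{eq:jumps}
\begin{aligned}
\xi_0(T)&=\xi_0(0)+\textstyle\sum_kJ_k\tau_k,\\
\lambda_j\xi_j(T)&=\lambda_je^{-\lambda_jT}\xi_j(0)+\textstyle\sum_kJ_k(1-e^{-\lambda_j\tau_k}).
\end{aligned}
\end{equation}

\subsection{The need for a minimum sampling density}

In contrast with the scalar case, finitely many updates never suffice.

\begin{lem}\label{lem:finite}
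If $w$ is held, has finitely many jumps and yields $x(T)=0$, then $w\equiv0$ and $x_0=0$.
\end{lem}
\begin{pf}
Letting $j\to\infty$ in \eqref{eq:jumps} gives $\sum_kJ_k=0$. If the last nonzero jump had index $k\ge1$, multiplying \eqref{eq:jumps} by $e^{\lambda_j\tau_k}$ and letting $j\to\infty$ would give $J_k=0$. Hence all jumps vanish, and $x_0=0$ by \eqref{eq:modes}.\qed
\end{pf}

Call the schedule \emph{separated} if $\inf_k(s_{k+1}-s_k)>0$, and define
\begin{align*}
D^+&=\lim_{r\to\infty}\frac1r\sup_{s\ge0}\#\{k:s\le s_k<s+r\},\\
D^-&=\lim_{r\to\infty}\frac1r\inf_{s\ge0}\#\{k:s\le s_k<s+r\}.
\end{align*}
Note that $s_{k+1}-s_k=\Delta_k/(\tau_k\tau_{k+1})$. Two classical results of Ingham, Beurling and Kahane will be used; see \citet{olev}. Let $\Sigma\subset\R$ be separated, with upper and lower densities defined as above but with $s\in\R$, and let $\Omega>0$. If the upper density is less than $\Omega/\pi$, then all absolutely summable families $(\alpha_s)$ satisfy
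\begin{equation}\label{eq:ingham}
\sum_{s\in\Sigma}|\alpha_s|^2\le C\int_{-\Omega}^{\Omega}\Big|\sum_{s\in\Sigma}\alpha_se^{-i\omega s}\Big|^2d\omega .
\end{equation}
If the lower density exceeds $\Omega/\pi$, then all $H\in L^2(\R)$ with spectrum in $[-\Omega,\Omega]$ satisfy
\begin{equation}\label{eq:beurling}
\|H\|^2\le C\sum_{s\in\Sigma}|H(s)|^2 .
\end{equation}

\begin{thm}\label{thm:sub}
Consider the exact model and a separated schedule with $D^+<1/(2\pi)$. If a held input, bounded or not, yields $\|x(t)\|\to0$ as $t\to T$, then $x_0=0$ and $u\equiv0$. This applies in particular whenever $\liminf_k\Delta_k/\tau_k^2>2\pi$.
\end{thm}
\begin{pf}
\emph{Step 1: a functional equation.} Separation implies $\Delta_k\ge c\tau_k^2$. Since $\xi_0$ is bounded and $\dot\xi_0=u$, it follows that $|\bar u_k|+|J_k|\le Cs_k^2$. On compact subsets of $0<z<2$, the kernel $\theta$ and its first two $z$-derivatives are bounded by $Ce^{-c/\sigma}$. Dominated convergence in \eqref{eq:duhamel} and symmetry about $z=1$ thus give
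\[
y(z,T)+\sum_kJ_k\int_0^{\tau_k}\theta(z,\sigma)\,d\sigma=0,\qquad 0<z<2 .
\]
Differentiating twice and using $\theta_{zz}=\theta_\sigma$ yields $\sum_kJ_k\theta(z,\tau_k)=R(z):=-y_{zz}(z,T)$. By its cosine series, $R$ is even and entire, with $|R(z)|\le Ce^{C|z|^2}$. Put
\[
F(\zeta)=\sum_k\alpha_ke^{-s_k\zeta},\qquad \alpha_k=J_k\sqrt{s_k/\pi}.
\]
This series converges absolutely for $\re\zeta>0$. By \eqref{eq:theta},
\begin{equation}\label{eq:fe}
F(z^2/4)=R(z)-\sum_{m\ne0}F\big((z+2m)^2/4\big)
\end{equation}
for $0<z<2$. Choose $\Omega\in(\pi D^+,1/2)$ and $p_0\in(\sqrt{2\Omega},1)$, and let $\eta=1-p_0$. The set
\[
\mathcal P=\{z^2/4:|\re z|<p_0\}=\{\zeta:2(|\zeta|+\re\zeta)<p_0^2\}
\]
is open and convex, and contains the half-strip $\re\zeta\le0$, $|\im\zeta|\le\Omega$. For $\zeta=z^2/4\in\mathcal P$,
\begin{equation}\label{eq:shift}
\re\frac{(z+2m)^2}4=\re\zeta+m\re z+m^2\ge\re\zeta+\eta m^2 .
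\end{equation}

\emph{Step 2: $F$ is entire.} Let $a_*\ge0$ be the supremum of the numbers $a$ with $\sum_k|\alpha_k|e^{as_k}<\infty$, and suppose that $a_*<\infty$. The right-hand side of \eqref{eq:fe} is even in $z$. By \eqref{eq:shift}, it is therefore an analytic function of $\zeta$ on $\mathcal P\cap\{\re\zeta>-a_*-\eta\}$. It continues $F$ to a neighborhood of the segment $-a_*+i[-\Omega,\Omega]$.

Apply \eqref{eq:ingham} to $F^{(n)}(-a+i\omega)$, use Cauchy's estimates, and let $a\uparrow a_*$. For some $\epsilon>0$ and all $k,n\ge0$, this gives $|\alpha_k|s_k^ne^{a_*s_k}\le Cn!\,\epsilon^{-n}$. Multiplying by $(\epsilon/2)^n/n!$ and summing over $n$ shows that $|\alpha_k|e^{(a_*+\epsilon/2)s_k}$ is bounded. By separation, this contradicts the definition of $a_*$. Hence $a_*=\infty$, and \eqref{eq:fe} holds throughout $\mathcal P$.

\emph{Step 3: $F$ is a finite sum.} Let $M(a)=\sup_k|\alpha_k|e^{as_k}$, which is finite and nondecreasing. For $a\ge0$, \eqref{eq:ingham}, \eqref{eq:fe} and \eqref{eq:shift} give
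\begin{align*}
M(a)&\le C\max_{|\omega|\le\Omega}|F(-a+i\omega)|\\
&\le Ce^{Ca}+CM(a-\eta/2)\sum_{m\ne0}\sum_ke^{-\eta m^2s_k/2}.
\end{align*}
The double sum is finite, so iteration yields $M(a)\le C'e^{C'a}$ for some $C'$. Letting $a\to\infty$ shows that $\alpha_k=0$ whenever $s_k>C'$. Lemma~\ref{lem:finite} completes the proof.\qed
\end{pf}

Reading the nearest image in \eqref{eq:theta} as a Laplace kernel in $1/\sigma$ is an idea from the study of reachable states \citep{hartmann}. Step~2 follows the proof of P\'olya's gap theorem by \citet{ingham}. Since Theorem~\ref{thm:sub} concerns a single input, it also restricts schedules that are generated online.

\begin{exa}
The schedules $t_k=1-a^k$ and $t_k=1-a^{(k^q)}$, with $a,q\in(0,1)$, are those considered by \citet{haim}. Both are separated and have $D^+=0$. Neither allows any nonzero temperature profile to be driven to zero.\mex
\end{exa}

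\subsection{The need for cubic periods under an uncertain $f$}

An error committed on $I_k$ cannot be counteracted before $t_{k+1}$. The next lemma bounds from below the effort needed to remove it by the deadline.

\begin{lem}\label{lem:cost}
There are absolute constants $c_0,\tau_*>0$ with the following property. Let $\tau_k\le\tau_*$. Suppose that $w=0$ on $[0,t_k)$, $w=1$ on $I_k$, $(T-t)^3w(t)$ is bounded, and the solution from $x_0=0$ tends to zero as $t\to T$. Then
\begin{align}
\sup_{t\ge t_{k+1}}(T-t)^3|w(t)|&\ge c_0\Delta_ke^{c_0\sqrt{\rho_k}},\label{eq:costsup}\\
\int_{t_{k+1}}^Tw(t)^2dt&\ge c_0\rho_k\Delta_k .\label{eq:cost2}
\end{align}
\end{lem}
\begin{pf}
All constants in this proof are absolute. Write $\tau=\tau_k$ and $v(\sigma)=(\sigma/\tau)^3w(T-\sigma)$, and define
\[
\vartheta_m(\sigma)=\frac{m!}{(2m)!}\int_0^1z^{2m}\theta(z,\sigma)\,dz .
\]
Let $Z$ be a centered Gaussian variable of variance $2\sigma$. Then $\theta(\cdot,\sigma)$ is the density of $\operatorname{dist}(Z,2\Z)$, and $\E Z^{2m}=(2m)!\,\sigma^m/m!$. This distance is at most $|Z|$, with equality if $|Z|\le1$. Since $\mathbf 1_{\{|Z|>1\}}\le e^{(Z^2-1)/(8\sigma)}$,
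\[
0\le\sigma^m-\vartheta_m(\sigma)\le2^{m+1/2}\sigma^me^{-1/(8\sigma)} .
\]
For $m\ge3$, integrate \eqref{eq:duhamel} against $z^{2m}$ and let $t\to T$. Dominated convergence gives $\int_0^\tau\vartheta_m(\sigma)w(T-\sigma)d\sigma=0$. Hence every polynomial $Q(\sigma)=\sum_mQ_m(\sigma/\tau)^m$ satisfies
\begin{equation}\label{eq:moments}
\begin{gathered}
\Big|\int_0^\tau vQ\Big|\le\epsilon\int_0^\tau|v|,\\
\epsilon:=12\,e^{-1/(8\tau)}\textstyle\sum_m2^m|Q_m| .
\end{gathered}
\end{equation}
Take $\ell=\max\{\tau_{k+1},\tau/2\}$, $n=\lfloor1/(100\tau)\rfloor$ and the Jackson kernel
\[
Q(\sigma)=\big(U_{n-1}(\sqrt{\sigma/\ell})/n\big)^4,
\]
where $U_{n-1}(\cos\alpha)=\sin(n\alpha)/\sin\alpha$. This is a nonnegative polynomial in $\sigma$ with all its zeros in $[0,\ell)$, and $Q(\ell)=1$. Its coefficients alternate in sign, so
\[
\textstyle\sum_m2^m|Q_m|=Q(-2\tau)\le|U_{n-1}(2i)/n|^4\le(2+\sqrt5)^{4n}.
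\]
The last term is at most $e^{6n}$. Thus $\epsilon\le12e^{-1/(16\tau)}\le\tau^2\le1/32$ if $\tau_*$ is small enough.

On $[0,\ell]$ one has $Q\le\min\{1,n^{-4}(1-\sigma/\ell)^{-2}\}$. Therefore
\begin{equation}\label{eq:weight}
Q+\epsilon\le2,\qquad\int_0^\ell(Q+\epsilon)\le\frac{2\ell}{n^2}+\tau^3\le C\tau^3 .
\end{equation}
On $[\ell,\tau]$, which has length at least $\Delta_k/2$, the polynomial $Q$ increases from $1$. Write the midpoint as $\ell\cosh^2\alpha$ with $\alpha>0$. Then $\Delta_k/(4\tau)\le\sinh^2\alpha\le1/2$, so $n\alpha\ge c\sqrt{\rho_k}$. The value of $Q$ there is $(\sinh(n\alpha)/(n\sinh\alpha))^4\ge ce^{n\alpha}$. Consequently
\[
\int_\ell^\tau Q\ge\max\{\Delta_k/2,\ c\Delta_ke^{c\sqrt{\rho_k}}\}.
\]
Finally, $0\le v\le1$ on $(\tau_{k+1},\tau)$ and $v\ge1/8$ on $(\ell,\tau)$. By \eqref{eq:moments},
\begin{align*}
\int_0^{\tau_{k+1}}|v|(Q+\epsilon)&\ge\frac18\int_\ell^\tau Q-\epsilon\Delta_k\\
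&\ge\frac1{16}\int_\ell^\tau Q\ge c\Delta_ke^{c\sqrt{\rho_k}} .
\end{align*}
Together with \eqref{eq:weight}, this gives \eqref{eq:costsup} directly and \eqref{eq:cost2} by the Cauchy--Schwarz inequality.\qed
\end{pf}

The proof suggests an interpretation of the exponent. With time $\tau$ left, the rod constrains a number $n$ of polynomial moments of the flux that is proportional to $1/\tau$, much as a chain of $n$ integrators would. Polynomials of degree $n$ vary on the scale $\tau/n^2$ near the end of an interval of length $\tau$, and this scale is of order $\tau^3$.

\begin{thm}\label{thm:f}
Let $d>0$ and $x_0$ be arbitrary, and consider the class $b\equiv1$, $|f|\le d$.
\begin{itemize}
\item[a)] If $\sup_k\rho_k=\infty$, Problem~\ref{prob:pt} has no solution.
\item[b)] If $\Delta_k\ge c\tau_k^r$ for all $k$, with $c>0$ and $r<3$, no controller achieves $\|x(t)\|\to0$ for the whole class, even with unbounded inputs.
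\end{itemize}
\end{thm}
\begin{pf}
Suppose that such a controller exists. Let $\mu=0$ in case a) and $\mu=3$ in case b). Then $(T-t)^\mu u(t)$ is bounded on each trajectory. In case b), this holds because boundedness of $\xi_0$ gives $|\bar u_k|\le d+C/\Delta_k$.

Let $\tau_k\le\tau_*$ and fix any admissible $f$ on $[0,t_k)$. Continue it by $d$ or by $-d$ on $I_k$, and by zero afterwards. The inputs of these two runs agree before $t_{k+1}$, so the difference of their fluxes, divided by $2d$, satisfies the hypotheses of Lemma~\ref{lem:cost}. By \eqref{eq:costsup}, one of the runs has
\[
\sup_{t\ge t_{k+1}}(T-t)^\mu|u(t)|\ge c_0d\,\tau_k^\mu\rho_ke^{c_0\sqrt{\rho_k}} .
\]
In both cases the right-hand side is unbounded in $k$. Hence any perturbation specified up to a time before $T$ can be extended, up to a later time before $T$, so that $(T-t)^\mu|u(t)|$ exceeds a given number. Doing so successively for the numbers $1,2,\dots$ produces one admissible $f$ for which $(T-t)^\mu u(t)$ is unbounded, a contradiction.\qed
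\end{pf}

\subsection{The need for a small coefficient under an uncertain $b$}

Gain uncertainty creates errors that are proportional to the input, and so vanish with it. Nevertheless, it leads to the same exponent, and it also restricts the coefficient.

\begin{thm}\label{thm:b}
Let $\underline b<\bar b$, let $c_2=8/c_0$, and suppose that
\begin{equation}\label{eq:bcond}
\liminf_{k\to\infty}\rho_k>c_2\frac{\underline b\,\bar b}{(\bar b-\underline b)^2}.
\end{equation}
Consider the class in which $f\equiv0$ and $b$ is held, with values $b_k\in\{\underline b,\bar b\}$. Then Problem~\ref{prob:pt} has no solution for any $x_0\ne0$.
\end{thm}
\begin{pf}
Suppose that a controller solves the problem from $x_0$. Each $\bar u_k$ is a function of $b_0,\dots,b_{k-1}$. The closed sets $\{\sup_k|\bar u_k|\le n\}$, $n\ge1$, cover the compact space of gain sequences. By Baire's theorem, $b_0,\dots,b_{k_0-1}$ can be fixed so that $u$ is bounded uniformly over all continuations. Put $\nu=(\bar b-\underline b)^2/(4\underline b\bar b)$. By \eqref{eq:bcond}, $k_0$ can be increased so that $\tau_{k_0}\le\tau_*$ and $c_0\nu\rho_k\ge2$ for $k\ge k_0$.

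Draw the $b_k$, $k\ge k_0$, independently, with $b_k=\bar b$ having probability $\underline b/(\underline b+\bar b)$. Their mean is $m=2\underline b\bar b/(\underline b+\bar b)$ and their variance is $\nu m^2$. For $l>k\ge k_0$, let
\begin{align*}
\delta_{k,l}={}&\E[\bar u_l\mid b_0,\dots,b_{k-1},\,b_k=\bar b]\\
&-\E[\bar u_l\mid b_0,\dots,b_{k-1},\,b_k=\underline b].
\end{align*}
Subtract the fluxes of two runs that differ only in $b_k$, and average over the later gains. The result is a bounded flux that takes zero to zero, because by \eqref{eq:modes} this property is a family of linear integral conditions. It vanishes before $t_k$, equals $(\bar b-\underline b)\bar u_k$ on $I_k$, and equals $m\delta_{k,l}$ on $I_l$ for $l>k$, since $b_l$ is independent of $\bar u_l$. By \eqref{eq:cost2} and homogeneity,
\[
m^2\sum_{l>k}\Delta_l\delta_{k,l}^2\ge c_0\rho_k\Delta_k(\bar b-\underline b)^2\bar u_k^2 .
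\]
On the other hand, the martingale decomposition
\[
\bar u_l=\E\bar u_l+\sum_{k=k_0}^{l-1}\frac{b_k-m}{\bar b-\underline b}\,\delta_{k,l}
\]
has orthogonal terms. The finite quantity $W=\sum_{l\ge k_0}\Delta_l\E\bar u_l^2$ therefore satisfies
\begin{align*}
W&\ge\frac{\nu m^2}{(\bar b-\underline b)^2}\sum_{k\ge k_0}\sum_{l>k}\Delta_l\E\delta_{k,l}^2\\
&\ge\sum_{k\ge k_0}c_0\nu\rho_k\Delta_k\E\bar u_k^2\ge2W .
\end{align*}
Thus $W=0$ and $\bar u_l=0$ for $l\ge k_0$. The flux is then held and has finitely many jumps, so $x_0=0$ by Lemma~\ref{lem:finite}.\qed
\end{pf}

Random gains are only a proof device here. The mean-square argument is in the spirit of the uncertainty threshold principle \citep{athans,ranade}.

\section{Sampling and Control Design at the Critical Rates}

\subsection{Exact model and quadratic periods}

The constant in Theorem~\ref{thm:sub} cannot be improved, as shown next.

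\begin{thm}\label{thm:super}
Consider the exact model and a schedule that has a separated subsequence with $D^->1/(2\pi)$. There are $a,C>0$ and a held input $u$, depending linearly on $x_0\in L^2(0,1)$, such that $x(T)=0$ and
\[
|u(t)|\le C\|x_0\|e^{-a/(T-t)} .
\]
This applies in particular whenever $\limsup_k\Delta_k/\tau_k^2<2\pi$.
\end{thm}
\begin{pf}
Under the last condition, $s_{k+1}-s_k\le\gamma$ for some $\gamma<2\pi$ and all large $k$. Successively keeping the first point at distance at least $\epsilon$ from the last one kept gives a separated subsequence whose gaps are eventually at most $\gamma+\epsilon<2\pi$. An input held on a subsequence is held on the original schedule. Hence the schedule itself may be assumed separated, with $D^->1/(2\pi)$. Choose $\Omega,a,P>0$ such that
\[
1+4a<P^2<2\Omega<2\min\{\pi D^-,1\}.
\]
Every continuous $H\in L^2(\R)$ that vanishes on $(-\infty,0]$ satisfies
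\begin{equation}\label{eq:samp}
\|H\|^2\le C\sum_k|H(s_k)|^2+C\int_{|\omega|\ge\Omega}\omega^2|\hat H(i\omega)|^2d\omega .
\end{equation}
To see this, let $\Sigma$ consist of the $s_k$ and the negative integers, and apply \eqref{eq:beurling} to the part of $H$ with spectrum in $[-\Omega,\Omega]$. The last term of \eqref{eq:samp} bounds the squared Sobolev $H^1$ norm of the remaining part. By separation, it also bounds the sum of the squares of its values on $\Sigma$.

\emph{Step 1: test functions.} Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ for $s\le1$ and $1$ for $s\ge2$. For real sequences $h=(h_j)_{j\ge-1}$ with
\[
[h]:=\sum_{j\ge-1}|h_j|e^{-\pi jP}<\infty,
\]
define
\begin{align*}
g_h(\sigma)&=h_{-1}\sigma+\sum_{j\ge0}h_je^{-\lambda_j\sigma},\\
\phi_h(s)&=\chi(s)s^{-1/2}g_h(1/s),\qquad \Phi(z)=\sum_{j\ge1}h_je^{-\pi jz}.
\end{align*}
For $\zeta\notin(-\infty,0]$, write $z=2\sqrt\zeta=p+iq$ with $p>0$. Then
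\[
p^2-q^2=4\re\zeta,\quad pq=2\im\zeta,\quad p^2=2(|\zeta|+\re\zeta).
\]
The Laplace transform of $s^{-1/2}e^{-\lambda_j/s}$ is $2\sqrt\pi e^{-\pi jz}/z$. Hence, for $\re\zeta>P^2/4$,
\begin{equation}\label{eq:lap}
\hat\phi_h(\zeta)=\frac{2\sqrt\pi}z\Phi(z)+B(\zeta),
\end{equation}
where $B$ is the Laplace transform of
\[
\chi\,(h_0s^{-1/2}+h_{-1}s^{-3/2})-(1-\chi)s^{-1/2}\sum_{j\ge1}h_je^{-\lambda_j/s}.
\]
The second term, extended by zero, is smooth and supported in $[0,2]$, with $C^2$ norm at most $C[h]$. The identities $\int_0^\infty s^{-1/2}e^{-\zeta s}ds=2\sqrt\pi/z$ and $\int_0^\infty s^{-3/2}(e^{-\zeta s}-1)ds=-\sqrt\pi z$ show that
\begin{equation}\label{eq:Bsing}
B(\zeta)-2\sqrt\pi\,h_0/z+\sqrt\pi\,h_{-1}z\quad\text{is entire in }\zeta .
\end{equation}
In particular, $B$ is analytic off $(-\infty,0]$. On that domain,
\begin{equation}\label{eq:Bbound}
|B(\zeta)|\le C_r[h]\,|\zeta|^{-2}\qquad\text{if }|\re\zeta|\le r .
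\end{equation}
This follows by integrating by parts twice and, for $\pm\im\zeta>0$, rotating the ray $[2,\infty)$ to $2\mp i[0,\infty)$.

\emph{Step 2: growth of the coefficients.} Let $\beta\le a$, and suppose that $e^{-\beta's}\phi_h\in L^2$ for all $\beta'>\beta$. Put $p_\beta=\sqrt{\max\{0,1+4\beta\}}$. Since $\hat\phi_h$ is analytic for $\re\zeta>\beta$, \eqref{eq:lap} continues $\Phi$ to a neighborhood of the half-strip $p>p_\beta$, $|q|\le1$. For $j\ge1$, the Fourier formula
\[
h_j=\frac12\int_{-1}^1\Phi(p+iq)e^{\pi j(p+iq)}dq
\]
holds for large $p$. Its right-hand side is analytic in $p$, so it holds for all $p>p_\beta$. Thus the series for $\Phi$ converges on the whole half-plane $p>p_\beta$. Moreover, \eqref{eq:lap} holds on the connected set where $p>p_\beta$ and $\re\zeta>\beta$.

Let $X$ be the Banach space of sequences with
\[
\|h\|_X:=[h]+\|e^{-as}\phi_h\|<\infty .
\]
For fixed $p\in(p_a,P)$, the Fourier formula, \eqref{eq:lap}, \eqref{eq:Bbound} and the Cauchy--Schwarz inequality give $|h_j|\le C\|h\|_Xe^{\pi jp}$. Consequently, every bounded sequence in $X$ has a subsequence that converges in the norm $[\cdot]$.

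\emph{Step 3: if $h\in X$ and $\phi_h(s_k)=0$ for all $k$, then $h=0$.} Let $\beta\le a$ be the infimum of the numbers $\beta'$ with $e^{-\beta's}\phi_h\in L^2$, and suppose first that $\beta>-\infty$. On the half-lines $\Gamma=\{\beta+i\omega:|\omega|\ge\Omega\}$ one has $p>p_\beta$. Otherwise $0<p\le p_\beta$, hence $q^2=p^2-4\beta\le1$, and
\[
2|\omega|=p|q|\le p_\beta<P<2\Omega .
\]
Also, $p\sim\sqrt{2|\omega|}$ as $|\omega|\to\infty$. By Step~2 and \eqref{eq:Bbound}, formula \eqref{eq:lap} continues $\hat\phi_h$ to a $2\epsilon$-neighborhood of $\Gamma$, for some $\epsilon>0$, on which $|\hat\phi_h(\zeta)|\le C|\zeta|^{-2}$.

Take $\beta'=\beta+\epsilon/4$ and $H=s^ne^{-\beta's}\phi_h$. This function lies in $L^2$ and vanishes at every $s_k$, and $|\hat H(i\omega)|=|\hat\phi_h^{(n)}(\beta'+i\omega)|$. Cauchy's estimates and \eqref{eq:samp} give $\|H\|\le Cn!\,\epsilon^{-n}$. Summing with weights $(\epsilon/2)^n/n!$ yields $e^{-(\beta-\epsilon/4)s}\phi_h\in L^2$, a contradiction.

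Thus $\beta=-\infty$ and $\hat\phi_h$ is entire. By \eqref{eq:lap} and \eqref{eq:Bsing}, $\Psi=\Phi+h_0$ extends to an entire function of $z$ such that $\Psi(z)-h_{-1}z^2/2$ is odd, that is,
\[
\Psi(z)+\Psi(-z)=h_{-1}z^2 .
\]
Since $\Psi$ has period $2i$, it follows that $h_{-1}=0$. Periodicity and the limit $h_0$ as $p\to\infty$ make $\Psi$ bounded on $p\ge0$. Being odd, $\Psi$ is bounded everywhere and hence is zero. Therefore $h=0$.

\emph{Step 4: duality.} Let $Sh=(e^{-as_k}\phi_h(s_k))_k$. For $\zeta=a+i\omega$ with $|\omega|\ge\Omega$, one has $p^2\ge2|\omega|>P^2$. Thus $|\Phi(z)|\le[h]e^{-\pi(p-P)}$ and $|\hat\phi_h(\zeta)|\le C[h]\omega^{-2}$. It follows that $\|e^{-as}\phi_h\|_{H^1}\le C\|h\|_X$, so $S:X\to\ell^2$ is bounded. It also follows from \eqref{eq:samp} that
\[
\|h\|_X\le C\|Sh\|_{\ell^2}+C[h].
\]
The last term can be dropped after increasing $C$. Otherwise there would be unit vectors in $X$ whose images under $S$ tend to zero. By Step~2 and this inequality, a subsequence would converge in $X$ to a unit vector in the kernel of $S$, contrary to Step~3. Now the functional
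\[
\Lambda(h)=-h_{-1}\xi_0(0)+\sum_{j\ge1}h_j\lambda_je^{-\lambda_jT}\xi_j(0)
\]
satisfies $|\Lambda(h)|\le C\|x_0\|[h]\le C\|x_0\|\|Sh\|_{\ell^2}$. The Riesz theorem on the closed range of $S$ gives numbers $J_k$, linear in $x_0$, with
\[
\Lambda(h)=\sum_kJ_kg_h(\tau_k),\qquad|J_k|\le C\|x_0\|e^{-as_k}.
\]
Sequences with a single nonzero entry belong to $X$. They yield $\sum_kJ_k=0$, $\sum_kJ_k\tau_k=-\xi_0(0)$ and, for $j\ge1$, $\sum_kJ_ke^{-\lambda_j\tau_k}=\lambda_je^{-\lambda_jT}\xi_j(0)$. By \eqref{eq:jumps}, the input with jumps $J_k$ achieves $x(T)=0$. Finally, $|\bar u_k|=|\sum_{l>k}J_l|\le C\|x_0\|e^{-as_{k+1}}$ by separation.\qed
\end{pf}

\begin{rem}
For a rod of length $L$ and diffusivity $\varkappa$, scaling turns the critical period into $2\pi\varkappa(T-t)^2/L^2$.
\end{rem}

\subsection{Linear control and cubic periods}

To attain the cubic rate, all modes will be tied to one scalar signal by means of a Volterra kernel. The construction uses the following known bound \citep{seidman,miller,tenen}: there is an absolute $C$ such that, for $0<\delta\le1$, every $x_0$ can be driven to zero in time $\delta$ by a flux, not necessarily held, with $\|w\|\le e^{C/\delta}\|x_0\|$.

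Apply this bound, with horizon $\delta/2$, to the state whose only nonzero mode is $\xi_j=-1$. Reverse time in the flux, convolve it with the uniform probability density on $(0,\delta/2)$, and normalize. This produces functions $q_{j,\delta}$, $j\ge0$, supported in $[0,\delta]$, with
\begin{equation}\label{eq:biorth}
\begin{gathered}
\int_0^\delta q_{j,\delta}(\sigma)e^{-\lambda_l\sigma}d\sigma=\mathbf 1_{\{j=l\}},\\
\sup|q_{j,\delta}|\le e^{C/\delta+\lambda_j\delta}.
\end{gathered}
\end{equation}

\begin{lem}\label{lem:kernel}
There are an absolute constant $C_0$ and a measurable function $G(\tau,\sigma)$ on $0<\sigma<\tau\le1$, bounded when $\tau$ is bounded away from zero, such that
\begin{align}
\int_0^\tau G(\tau,\sigma)e^{-\lambda_j\sigma}d\sigma&=-\lambda_je^{-\lambda_j\tau},\quad j\ge0,\label{eq:G1}\\
\int_\sigma^1|G(\tau,\sigma)|\,\tau^3d\tau&\le C_0 .\label{eq:G2}
\end{align}
\end{lem}
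\begin{pf}
Give the polynomials $Q$ of degree at most $N\ge1$ the supremum norm on $[1/2,1]$. By Markov's inequality, $Q\mapsto Q'(1)$ has norm at most $4N^2$. The functionals $Q\mapsto\int_{1/2}^1\kappa Q$, with $\kappa$ bounded and $\int|\kappa|\le1$, form a convex set whose support function is the norm of $Q$. In finite dimension, such a set contains the open dual unit ball. Hence there is a bounded $\kappa_N$, supported in $[1/2,1]$, with $\int\kappa_NQ=Q'(1)$ for all these $Q$ and $\int|\kappa_N|\le5N^2$.

For $\tau\in(8\delta,16\delta]$, with $\delta\in\{2^{-4},2^{-5},\dots\}$, set $N=\lceil N_0/\delta\rceil$ and
\[
G_1(\tau,\sigma)=\tau^{-2}\kappa_N(\sigma/\tau).
\]
The function $r\mapsto e^{-\lambda_j\tau r}$ is bounded by $e^{-2\lambda_j\delta}$ on the complex disc $|r-1|\le3/4$. Its Taylor polynomial of degree $N$ at $r=1$ therefore has error at most $2(2/3)^Ne^{-2\lambda_j\delta}$ on $[1/2,1]$. It follows that
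\[
\epsilon_j(\tau):=-\lambda_je^{-\lambda_j\tau}-\int_0^\tau G_1(\tau,\sigma)e^{-\lambda_j\sigma}d\sigma
\]
satisfies $|\epsilon_j(\tau)|\le10N^2\tau^{-1}(2/3)^Ne^{-2\lambda_j\delta}$. Let $G_2(\tau,\sigma)=\sum_j\epsilon_j(\tau)q_{j,\delta}(\sigma)$. By \eqref{eq:biorth},
\[
|G_2|\le10N^2\tau^{-1}(2/3)^Ne^{C/\delta}\sum_{j\ge0}e^{-\lambda_j\delta}\le1
\]
if $N_0$ is a sufficiently large absolute constant. Then $G=G_1+G_2$ satisfies \eqref{eq:G1}.

For fixed $\sigma$, $G_1$ vanishes unless $\tau\le2\sigma$. At most two values of $N$ are involved, both bounded by $C/\sigma$. Each contributes to \eqref{eq:G2} at most $\sigma^2\int|\kappa_N(r)|r^{-3}dr\le40\sigma^2N^2\le C$.\qed
\end{pf}

The controller can now be described. If $T>1$, apply $u=0$ until $\tau_k\le1$ and restart the clock, so that $T\le1$ may be assumed. By \eqref{eq:biorth}, the bounded flux
\[
w^0(t)=-\sum_{j\ge0}e^{-\lambda_jT}\xi_j(0)\,q_{j,T/2}(T-t)
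\]
would drive $x_0$ to zero at $T$.

The samples $x(t_k)$ and $x(t_{k+1})$ determine, through \eqref{eq:modes}, the integrals of the true flux $w$ against all $e^{\lambda_jt}$, $j\ge0$, over $I_k$. They thus determine the orthogonal projection $\tilde w$ of $w$ onto the closed span of these exponentials in $L^2(I_k)$. The signal $\tilde w$ has the same integrals against them as $w$. In particular,
\begin{equation}\label{eq:proj}
\int_{I_k}\tilde w=\int_{I_k}w,\qquad\int_{I_k}|\tilde w|\le\Delta_k\sup_{I_k}|w| .
\end{equation}
Define a scalar signal $\mathsf e$ and the input by
\begin{align}
\dot{\mathsf e}&=\tilde w-w^0+\mathcal G\mathsf e,\qquad\mathsf e(0)=0,\label{eq:filter}\\
(\mathcal G\mathsf e)(t)&=\int_0^tG(T-r,T-t)\mathsf e(r)\,dr,\nonumber\\
\bar u_k&=-K_k\mathsf e(t_k),\qquad K_k=A_k/\tau_k^3 .\label{eq:law}
\end{align}
The kernel in \eqref{eq:filter} is bounded on $[0,t_k]$, and $\tilde w$ is known there at time $t_k$. Hence \eqref{eq:law} is a well-defined controller, linear in the samples. For constant $A_k$, it is the law in Example~1 of \citet{haim} with exponent three, applied to $\mathsf e$.

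\begin{thm}\label{thm:robust}
Let $A_*=\max\{8,48C_0\}$ and $c_1=1/A_*$. The controller \eqref{eq:filter}--\eqref{eq:law} solves Problem~\ref{prob:pt} for every $x_0$ and all $(f,b)$ satisfying Assumption~\ref{as:unc}, in each of the following cases:
\begin{itemize}
\item[a)] $\limsup_k\rho_k<c_1\underline b/\bar b$ and $A_k=A_*/\underline b$;
\item[b)] $\rho_k\to0$ and $A_k=\tau_k^{-1}\min_{l\le k}\tau_l\rho_l^{-1/2}$.
\end{itemize}
The controller does not depend on $d$. In case b), it does not depend on $\underline b$ or $\bar b$ either.
\end{thm}
\begin{pf}
In case b), $A_k\rho_k\le\sqrt{\rho_k}\to0$. Also $A_k\to\infty$, because the terms with large $l$ are at least $\rho_l^{-1/2}$ and each of the finitely many others tends to infinity with $k$. Hence, in both cases, $A_k\tau_k$ is nonincreasing and there is $k_0$ with
\begin{equation}\label{eq:gains}
\underline bA_k\ge A_*,\qquad\bar bK_k\Delta_k\le1\qquad(k\ge k_0).
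\end{equation}
Increase $k_0$ so that $3Cd(\bar b/\underline b)\sqrt{\tau_{k_0}}\le1/4$, with $C$ from \eqref{eq:energy}. For $k\ge k_0$, put $\gamma_k=\underline bK_k\Delta_k\le1$. Then $\Delta_k/\tau_k\le\rho_k\le\gamma_k/8$, and so
\begin{equation}\label{eq:slow}
K_k/K_{k+1}\ge(\tau_{k+1}/\tau_k)^4\ge1-\gamma_k/2 .
\end{equation}
Fix a trajectory and write $\mathsf e_k=\mathsf e(t_k)$. For $n\ge k_0$, define the finite numbers
\begin{align*}
E_n&=\sup_{t\le t_n}\frac{|\mathsf e(t)|}{(T-t)^3},\qquad F_n=\sup_{t\le t_n}|f(t)|,\\
V_n&=F_n+C_0E_n+\sup|w^0|+\underline bK_{k_0}|\mathsf e_{k_0}| .
\end{align*}
By \eqref{eq:G2}, $|\mathcal G\mathsf e|\le C_0E_n$ on $[0,t_n]$. By \eqref{eq:proj},
\[
\mathsf e_{k+1}=\Big(1-K_k\int_{I_k}b\Big)\mathsf e_k+\int_{I_k}(f-w^0+\mathcal G\mathsf e).
\]
For $k_0\le k<n$, \eqref{eq:gains} then gives $|\mathsf e_{k+1}|\le(1-\gamma_k)|\mathsf e_k|+\Delta_kV_n$. If $|\mathsf e_k|\le2V_n/(\underline bK_k)$, which holds for $k=k_0$, then by \eqref{eq:slow}
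\[
|\mathsf e_{k+1}|\le\frac{2V_n}{\underline bK_k}\Big(1-\frac{\gamma_k}2\Big)\le\frac{2V_n}{\underline bK_{k+1}} .
\]
By induction, on $[t_{k_0},t_n)$,
\begin{equation}\label{eq:ubound}
|u|\le2V_n/\underline b,\qquad|w|\le3(\bar b/\underline b)V_n .
\end{equation}
For $t\in I_k$ with $k_0\le k<n$, \eqref{eq:proj} and \eqref{eq:gains} now yield
\[
|\mathsf e(t)|\le|\mathsf e_k|+4(\bar b/\underline b)\Delta_kV_n\le\frac{6V_n}{\underline bK_k}\le\frac{12V_n}{A_*}(T-t)^3,
\]
where $T-t\ge7\tau_k/8$ was used. Thus $C_0E_n\le C_0E_{k_0}+V_n/4$. Moreover, \eqref{eq:energy}, \eqref{eq:ubound} and the choice of $k_0$ give
\[
F_n\le d\Big(1+\max_{t\le t_{k_0}}\|x(t)\|\Big)+V_n/4 .
\]
Hence $V_n\le C+V_n/2$ with $C$ independent of $n$, and $V_n$ is bounded. It follows that $u$ and $w$ are bounded, $\tilde w\in L^2(0,T)$, and $\mathsf e(t)=O((T-t)^3)$.

It remains to identify $x(T)$. Integration by parts, followed by \eqref{eq:G1} and Fubini's theorem (justified by \eqref{eq:G2}), gives
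\begin{align*}
\int_0^Te^{-\lambda_j(T-t)}\dot{\mathsf e}(t)\,dt&=-\lambda_j\int_0^Te^{-\lambda_j(T-r)}\mathsf e(r)\,dr\\
&=\int_0^Te^{-\lambda_j(T-t)}(\mathcal G\mathsf e)(t)\,dt .
\end{align*}
By \eqref{eq:filter}, $\tilde w$ and $w^0$ have the same integrals against every $e^{-\lambda_j(T-t)}$, and so does $w$. Therefore $x(T)=0$. Since $w$ is bounded, the state is continuous up to $T$.\qed
\end{pf}

If $\bar b\ge2\underline b$, the right-hand side of \eqref{eq:bcond} is at most $4c_2\underline b/\bar b$. For schedules on which $\rho_k$ converges, Theorems~\ref{thm:b} and~\ref{thm:robust} then place the critical limit between $c_1\underline b/\bar b$ and $4c_2\underline b/\bar b$.

\begin{rem}
Case b) recovers, under sampling, the tolerance of unknown bounds that distinguishes continuous prescribed-time control. This is consistent with \citet{haim}. Their obstruction for $f$ assumes finitely many samples. Their obstruction for bounded $b$ requires the product of gain and period to stay large, whereas here $K_k\Delta_k\to0$.
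\end{rem}

\begin{exa}
Let $t_k=T(1-(k+1)^{-\alpha})$ with $\alpha>0$, so that $s_k=(k+1)^\alpha/T$ and $\rho_k\sim\alpha T^{-2}k^{2\alpha-1}$. With the exact model, every state can be driven to zero if $\alpha<1$, and no nonzero state can if $\alpha>1$. For $\alpha=1$ one has $D^\pm=T$, so a minimal time appears: control is possible if $T>1/(2\pi)$ and impossible if $T<1/(2\pi)$. Under uncertainty, the critical exponent is $\alpha=1/2$. For $\alpha>1/2$, arbitrarily small perturbations defeat every controller, even one with unbounded inputs. For $\alpha<1/2$, a single linear controller tolerates all of Assumption~\ref{as:unc}.\mex
\end{exa}

\section{Conclusions}

For a rod heated at one end through a zero-order hold, convergence at a deadline requires a sampling rate that is set by the plant. With an exact model, the critical period is $2\pi(T-t)^2$. With an uncertain flux, it is of order $(T-t)^3$, and any asymptotically shorter period makes knowledge of the uncertainty bounds unnecessary. The critical density itself, schedules whose upper and lower densities lie on opposite sides of it, and the best constants in the cubic law remain undecided. The robust controller relies on exact samples of the whole profile, and no robustness to measurement noise is claimed. Whether the cubic rate can be attained with a finite-dimensional measurement at each sampling instant is a natural next question.

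\end{document}
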